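\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,bm}
\usepackage{times}

\begin{document}

\title{Cost of Flux as a Function of Noise:\\
A Sign Law on the Circle and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In ergodic Stochastic Optimal Control one pays a quadratic cost-of-control to hold an overdamped particle on a flat torus at a prescribed flux. We ask whether stronger noise makes this cheaper. On the circle, for any smooth non-constant force and a uniform price of control, we derive an exact entropy formula for the derivative of the optimal cost. It shows that noise lowers the cost exactly when the prescribed flux exceeds the uncontrolled one in absolute value. In particular, the drift speed in a tilted non-constant periodic potential, and the cost of stopping the drift, strictly increase with temperature. For every non-uniform price the law fails for some force. In two or more dimensions it fails even at uniform price: on a compact range of positive temperatures, every continuous mobility tensor between zero and its free value is approximated by a single temperature-independent potential, and the cost of bounded fluxes follows it. Three energy levels suffice to approximate all such mobilities, while two do not.
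\end{abstract}

\maketitle

The ergodic version of Stochastic Optimal Control (SOC) looks for the stationary control field that achieves a long-time goal at the least average cost. When the configuration space has non-contractible cycles, a natural goal is a given flux, i.e., a given number of turns per unit time. Chernyak, Chertkov, Bierkens and Kappen \cite{13CCBK,13BCCK} formulated this problem as a variation over density and current, with one metric describing the noise and another the price of control. Solving it numerically for a cosine force on the circle at two noise levels, they found the same flux to be cheaper at the higher one \cite{13CCBK}. It is not evident that this should be a rule. Noise carries the particle over barriers, but it also spreads the density that the controller pays to shape.

In this Letter we determine how far the observation extends. We show that (i) on the circle, with proportional metrics and a non-constant force, the derivative of the cost with respect to the noise has the sign of $j_0^2-j^2$, where $j$ is the prescribed flux and $j_0$ the uncontrolled one; (ii) on a flat torus of dimension two or more, still with proportional metrics, the cost can follow any continuous noise profile above the free-particle value, to any accuracy on compact ranges of noise and flux; (iii) on the circle the law (i) holds for all forces only if the metrics are proportional, and without proportionality arbitrary profiles appear there as well.

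The particle on a circle has been studied extensively, both for its drift \cite{62LJ,02Rei} and for its current fluctuations \cite{09CCMT,16NT}, and the effect of noise on its density fluctuations is discussed in \cite{21CCT}. The work closest to (i) comes from population dynamics \cite{19LLPZ,22LLS}, and we explain the relation after the derivation. As for (ii), it is known that heating can lower the mobility of a particle driven through a corrugated channel \cite{06Reg,08Bur}. We are not aware of an earlier description of all the temperature dependences that a periodic potential can produce.

Consider a particle on the torus $\mathbb{R}^m/\mathbb{Z}^m$ that obeys
\begin{equation}
\dot{\bm\eta}={\bm f}({\bm\eta})+{\bm u}({\bm\eta})+\sqrt{2\kappa}\,{\bm\xi},
\label{Langevin}
\end{equation}
where ${\bm\xi}$ is standard white noise, $\kappa>0$ is the noise strength (temperature), and the force ${\bm f}$ and control ${\bm u}$ are smooth and time-independent. There is a unique stationary probability density $\rho$, which is smooth and positive. The current and the flux are
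\begin{equation}
{\bm J}=({\bm f}+{\bm u})\rho-\kappa\nabla\rho,\quad \nabla\cdot{\bm J}=0,\quad {\bm j}\doteq\int{\bm J},
\label{FP}
\end{equation}
with all unmarked integrals taken over the torus. Our object is the optimal cost rate
\begin{equation}
C({\bm j},\kappa)\doteq\inf\Bigl\{\frac12\int h|{\bm u}|^2\rho\ :\ \int{\bm J}={\bm j}\Bigr\},
\label{C}
\end{equation}
where the smooth function $h({\bm x})>0$ is the price of control. Neither ${\bm f}$ nor $h$ depends on $\kappa$. The proportional case of \cite{13CCBK} is that of constant $h$, which we normalize to $h=1$. We denote by ${\bm j}_0(\kappa)$ the flux at ${\bm u}=0$, and by $C_{\rm eq}(\kappa)$ the cost of detailed balance, i.e., the infimum in Eq.~(\ref{C}) under the constraint ${\bm J}\equiv0$.

We begin with the circle, $m=1$, and $h=1$. Here $J\equiv j$, so $C_{\rm eq}(\kappa)=C(0,\kappa)$. The controls with flux $j$ correspond one-to-one to smooth positive probability densities, via $u=(j+\kappa\rho')/\rho-f$. Thus $C$ is the infimum of
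\begin{eqnarray}
S&=&\int\frac{(j+\kappa\rho'-f\rho)^2}{2\rho}\nonumber\\
&=&\int\Bigl(\frac{j^2+\kappa^2\rho'^2}{2\rho}+U\rho\Bigr)-j\int f,
\label{S}
\end{eqnarray}
where $U\doteq f^2/2+\kappa f'$.

The infimum is attained. In terms of $\psi=\sqrt\rho$ one minimizes $\int(2\kappa^2\psi'^2+U\psi^2+j^2/(2\psi^2))$ over nonnegative $\psi\in H^1$ with $\int\psi^2=1$, and a minimizer exists by compactness and Fatou's lemma. For $j=0$ it is a Schr\"odinger ground state, hence positive. For $j\neq0$ a zero at $x_0$ would give $\psi^2(x)\le|x-x_0|\int\psi'^2$ and therefore $\int\psi^{-2}=\infty$. Being positive, the minimizer is smooth by its Euler--Lagrange equation. The second variation of $S$ in $(\rho,j)$ is
\begin{equation}
\int\Bigl\{\kappa^2\rho\Bigl[\Bigl(\frac{\delta\rho}{\rho}\Bigr)'\Bigr]^2+\frac1\rho\Bigl(\delta j-j\frac{\delta\rho}{\rho}\Bigr)^2\Bigr\},
\label{Hess}
\end{equation}
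which, by the Poincar\'e inequality, is coercive on pairs $(\delta\rho,\delta j)\in H^1\times\mathbb{R}$ with $\int\delta\rho=0$. Consequently the minimizer is the only critical point, it depends smoothly on $(j,\kappa)$ by the implicit function theorem, and $\partial_j^2C>0$.

Variation of the second line of Eq.~(\ref{S}), with a multiplier $E$ for the normalization, gives
\begin{equation}
U-\frac{j^2}{2\rho^2}-\kappa^2\Bigl(\frac{\rho'}{\rho}\Bigr)'-\frac{\kappa^2\rho'^2}{2\rho^2}=E,
\label{EL}
\end{equation}
so the optimal $\rho$ and $E$ are even in $j$. In terms of $u$, Eq.~(\ref{EL}) is the stationary Hamilton--Jacobi--Bellman equation of \cite{13CCBK},
\begin{equation}
\kappa u'+fu+u^2/2=-E.
\label{Ric}
\end{equation}
By evenness, the optimal control for the opposite flux, $\hat u\doteq u-2j/\rho$, solves Eq.~(\ref{Ric}) with the same $E$. Differentiating the first line of Eq.~(\ref{S}) at the minimizer, and integrating Eq.~(\ref{Ric}) against $\rho$, we obtain
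\begin{equation}
\partial_jC=\int u,\quad \partial_\kappa C=\int u\rho',\quad E=C-j\partial_jC.
\label{env}
\end{equation}
Hence $\partial_jE=-j\partial_j^2C$, and $E$ strictly decreases with $|j|$. At $j=j_0$ we have $u=0$ and $E=0$. Therefore
\begin{equation}
{\rm sign}\,E={\rm sign}\,(j_0^2-j^2).
\label{signE}
\end{equation}

The main step is to build a second density out of the two controls. Let $E\ne0$. Then neither $u$ nor $\hat u$ vanishes, since by Eq.~(\ref{Ric}) all zeros would be crossed with the same nonzero slope $-E/\kappa$, which is impossible on a circle. Define $\tilde\rho\doteq\rho u\hat u/(2E)$. From $\kappa\rho'/\rho=f+(u+\hat u)/2$ and Eq.~(\ref{Ric}) we find
\begin{eqnarray}
&&\kappa(\rho u)'=\kappa(\rho\hat u)'=E(\tilde\rho-\rho),\label{key}\\
&&\kappa\tilde\rho'/\tilde\rho=-f-E/u-E/\hat u.\label{key2}
\end{eqnarray}
Integration of Eq.~(\ref{key}) gives $\int\tilde\rho=1$. Since $\tilde\rho$ has no zeros, it is a positive probability density. To identify it, set $\tilde u\doteq-2E/u$. Eqs.~(\ref{Ric},\ref{key2}) yield
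\begin{eqnarray}
&&(-f+\tilde u)\tilde\rho-\kappa\tilde\rho'=\rho(u-\hat u)/2=j,\nonumber\\
&&\kappa\tilde u'-f\tilde u+\tilde u^2/2=-E.\label{partner}
\end{eqnarray}
Thus $\tilde\rho$ is the critical point, and so the minimizer, of the problem with the same flux and the inverted force $-f$. (The passage $f\to-f$ is the familiar partner map of supersymmetric quantum mechanics, see \cite{98DF} for the periodic case.)

Two integrations by parts now give
\begin{equation}
\int u\rho'=-\int\rho u\,(\ln|u|)'=\int(\rho u)'\ln|u|.
\label{parts}
\end{equation}
The same holds for $\hat u$, and $\int\hat u\rho'=\int u\rho'$ because $\int\rho'/\rho=0$. Averaging the two expressions, we get $\partial_\kappa C=\frac12\int(\rho u)'\ln(\tilde\rho/\rho)$. With Eqs.~(\ref{env},\ref{key}) this becomes
\begin{eqnarray}
&&\partial_\kappa C=\frac{D}{2\kappa}\,\bigl(C-j\partial_jC\bigr),\label{main}\\
&&D(j,\kappa)\doteq\int(\rho_+-\rho_-)\ln\frac{\rho_+}{\rho_-},\label{D}
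\end{eqnarray}
where $\rho_\pm$ are the optimal densities at flux $j$ for the forces $\pm f$. By continuity, Eq.~(\ref{main}) also holds at $j=\pm j_0$. The symmetrized relative entropy $D$ is positive unless $\rho_+=\rho_-$. In that case the difference of the two equations (\ref{EL}) shows that $f'$ is constant, and hence zero. In view of Eq.~(\ref{signE}) we have proved our first result.

{\it (i) For $m=1$, $h=1$, every smooth non-constant force, every flux $j$ and every $\kappa>0$, Eq.~(\ref{main}) holds with $D>0$, and}
\begin{equation}
{\rm sign}\,\partial_\kappa C(j,\kappa)={\rm sign}\,\bigl(j_0(\kappa)^2-j^2\bigr).
\label{law}
\end{equation}

Several consequences follow. First, dividing the uncontrolled current by $\rho$ gives $j_0\int\rho^{-1}=\int f$. For a non-constant force of zero mean, therefore, every nonzero flux becomes strictly cheaper as the noise grows. This covers the example of \cite{13CCBK}.

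Second, $j_0$ is the solution of $\partial_jC=0$, so $dj_0/d\kappa=-\partial_j\partial_\kappa C/\partial_j^2C$. Differentiating Eq.~(\ref{main}) in $j$ at $j_0$, where $E=0$, we arrive at
\begin{equation}
\frac{dj_0}{d\kappa}=\frac{D(j_0,\kappa)}{2\kappa}\,j_0,\qquad
\frac{dC_{\rm eq}}{d\kappa}=\frac{D(0,\kappa)}{2\kappa}\,C_{\rm eq},
\label{drift}
\end{equation}
where the second relation is Eq.~(\ref{main}) at $j=0$. So for every non-constant force of nonzero mean, i.e., in every tilted non-constant periodic potential, both the drift speed and the cost of stopping the drift strictly increase with temperature. This is true at all temperatures, whether or not the tilted potential has barriers.

Third, at fixed $j$ the cost falls while $|j_0(\kappa)|<|j|$ and rises afterwards. If $|j_0|$ passes through $|j|$, the crossing is the unique best noise level. In particular, the best temperature for driving the particle upstream at a given speed is the one at which it would drift downstream at that speed.

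Finally, for $E<0$ the function $y=u/\sqrt{-2E}$ solves $2\kappa y'=-2fy+\sqrt{-2E}\,(1-y^2)$. This is the equation for the population ratio in a time-periodic two-patch model \cite{22Kat}, with $x$ as time and $\kappa$ as frequency. Liu, Lou and Song \cite{22LLS}, following \cite{19LLPZ}, proved that the growth rate of such models is monotone in the frequency, and the decrease of $C$ for $|j|>|j_0|$ can also be deduced from their theorem through this substitution. For $|j|<|j_0|$ the migration rate $\sqrt{-2E}$ is imaginary and their theorem does not apply. Eq.~(\ref{main}) treats both regimes at once.

To go beyond the proportional case on the circle, we reduce the control problem, for any $m$ and $h$, to the cell problem of periodic homogenization \cite{78BLP}. From now on $\beta\doteq1/\kappa$ ranges over a fixed interval $B=[\beta_1,\beta_2]\subset(0,\infty)$. For a bounded periodic potential $W$ define $Z\doteq\int e^{-\beta W}$ and the symmetric matrix $\sigma$, given by either of the two classical principles \cite{02Mil}
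\begin{eqnarray}
{\bm p}\cdot\sigma{\bm p}&=&\min_{\phi}\int|{\bm p}+\nabla\phi|^2e^{-\beta W},\label{Dir}\\
{\bm j}\cdot\sigma^{-1}{\bm j}&=&\min_{\nabla\cdot{\bm J}=0,\ \int{\bm J}={\bm j}}\int|{\bm J}|^2e^{\beta W},\label{Tho}
\end{eqnarray}
with $\phi$ and ${\bm J}$ periodic. The mobility tensor is $M\doteq\sigma/Z$. The choice $\phi=0$ shows that $0<M\le I$.

For smooth $W$ let ${\bm A}_p={\bm p}+\nabla\phi$ be the minimizer in Eq.~(\ref{Dir}). This curvature-free vector potential is linear in ${\bm p}$ and satisfies $\kappa\nabla\cdot{\bm A}_p=\nabla W\cdot{\bm A}_p$ and $\langle{\bm A}_p\rangle=M{\bm p}$, where the brackets denote the average with weight $e^{-\beta W}/Z$. Define a positive definite matrix $Q$ by ${\bm q}\cdot Q{\bm p}=\langle{\bm A}_q\cdot{\bm A}_p/h\rangle$, so that $Q=M$ for $h=1$. Write $[G]_n({\bm x})\doteq G(n{\bm x})$ for integer $n\ge1$, and consider the force ${\bm f}={\bm F}-\nabla[W]_n$, with a constant tilt ${\bm F}$, and the price $[h]_n$. With $s\doteq|{\bm j}|+|{\bm F}|$, we claim that for sufficiently small $s/n$
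\begin{eqnarray}
&&\hspace{-0.7cm}C=\tfrac12({\bm j}-M{\bm F})\cdot Q^{-1}({\bm j}-M{\bm F})+O(s^3/n),\label{hom}\\
&&\hspace{-0.7cm}{\bm j}_0=M{\bm F}+O(|{\bm F}|^2/n),\label{hom-j}\\
&&\hspace{-0.7cm}C_{\rm eq}=\tfrac12{\bm F}\cdot M{\bm F}+O(|{\bm F}|^3/n)\quad(h=1),\label{hom-eq}
\end{eqnarray}
with constants that depend only on $W$, $h$ and $B$.

The proof uses two relations that hold for every control. Given a smooth $G$, solve $\kappa\Delta\chi-\nabla W\cdot\nabla\chi=G-\langle G\rangle$ and integrate $\nabla\cdot{\bm J}=0$ against $n^{-2}[\chi]_n$. This gives
\begin{equation}
\int[G]_n\rho-\langle G\rangle=-\frac1n\int\rho\,({\bm F}+{\bm u})\cdot[\nabla\chi]_n.
\label{avg}
\end{equation}
The right side is $O((|{\bm F}|+\|{\bm u}\|)/n)$, where $\|{\bm u}\|^2\doteq\int|{\bm u}|^2\rho$. The bound is uniform on $B$ because the solutions of the cell equations depend smoothly on $\kappa$. Next, $[{\bm A}_q]_n-{\bm q}$ is a periodic gradient, so the equation for ${\bm A}_q$ implies
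\begin{equation}
{\bm q}\cdot\int{\bm J}=\int[{\bm A}_q]_n\cdot{\bm J}=\int\rho\,[{\bm A}_q]_n\cdot({\bm F}+{\bm u}).
\label{flux}
\end{equation}

By Eqs.~(\ref{avg},\ref{flux}), the control ${\bm u}=[{\bm A}_p/h]_n$ with $|{\bm p}|=O(s)$ has flux ${\bm j}({\bm p})=M{\bm F}+Q{\bm p}+O(s^2/n)$ and cost ${\bm p}\cdot Q{\bm p}/2+O(s^3/n)$. The case ${\bm p}=0$, $s=|{\bm F}|$ is Eq.~(\ref{hom-j}). Put ${\bm q}=Q^{-1}({\bm j}-M{\bm F})$. On the ball $|{\bm p}-{\bm q}|\le s$ the continuous map ${\bm p}\mapsto{\bm p}-Q^{-1}({\bm j}({\bm p})-{\bm j})$ equals ${\bm q}+O(s^2/n)$, so for small $s/n$ it has a fixed point by Brouwer's theorem. The corresponding control has flux exactly ${\bm j}$, which proves the upper bound in Eq.~(\ref{hom}).

For the lower bound it is then enough to consider controls with $\|{\bm u}\|=O(s)$. Integrate the pointwise inequality
\begin{equation}
\tfrac12[h]_n|{\bm u}|^2\ge[{\bm A}_q]_n\cdot{\bm u}-\tfrac12[|{\bm A}_q|^2/h]_n
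\end{equation}
against $\rho$. By Eqs.~(\ref{avg},\ref{flux}) the cost is at least ${\bm q}\cdot({\bm j}-M{\bm F})-{\bm q}\cdot Q{\bm q}/2-O(s^3/n)$, as required. Lastly, for $h=1$ the control $-[{\bm A}_F]_n$ turns ${\bm f}+{\bm u}$ into a periodic gradient, so it enforces ${\bm J}\equiv0$, at the cost ${\bm F}\cdot M{\bm F}/2+O(|{\bm F}|^3/n)$. Together with $C_{\rm eq}\ge C(0,\kappa)$ this proves Eq.~(\ref{hom-eq}).

It remains to find out which functions $M(\beta)$ occur. Fix a finite set of energy levels. Call a pair $(Z,\sigma)$ of functions on $B$ attainable if it is a uniform limit of pairs generated by measurable potentials with values in this set. Suppose that finitely many pairs $(Z_a,\sigma_a)$ are attainable, that the fractions $\theta_a$ sum to one, and that ${\bm\nu}$ is a unit vector of rational direction. Then the laminate with normal ${\bm\nu}$, given by $Z=\sum_a\theta_aZ_a$ and
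\begin{equation}
{\bm p}\cdot\sigma{\bm p}=\min_{\sum\theta_at_a=0}\sum_a\theta_a({\bm p}+t_a{\bm\nu})\cdot\sigma_a({\bm p}+t_a{\bm\nu}),
\label{lam}
\end{equation}
is attainable. This is the standard lamination rule of the theory of composites \cite{02Mil}. We recall the argument, since we need one geometry to serve all $\beta$.

By continuity we may assume that $(Z_a,\sigma_a)$ comes from a potential $W_a$. Cut the torus into slabs of volumes $\theta_a$ normal to ${\bm\nu}$, put $[W_a]_n$ in slab $a$, and call the resulting pair $(Z^{(n)},\sigma^{(n)})$. Clearly $Z^{(n)}\to Z$. Fix $\beta$ and ${\bm p}$, and let ${\bm p}_a={\bm p}+t_a{\bm\nu}$ be optimal in Eq.~(\ref{lam}). The piecewise constant field ${\bm p}_a$ is ${\bm p}$ plus a periodic gradient. The piecewise constant current $\sigma_a{\bm p}_a$ has the same normal component in all slabs, so it is divergence-free, and its mean is $\sigma{\bm p}$. Let $\phi_a$ solve Eq.~(\ref{Dir}) for $W_a$ and ${\bm p}_a$, and write $e^{-\beta W_a}({\bm p}_a+\nabla\phi_a)=\sigma_a{\bm p}_a+\nabla\cdot\Psi_a$ with an antisymmetric periodic matrix $\Psi_a\in H^1$. Using smooth cutoffs $0\le\zeta_a\le1$ supported inside the slabs, add $n^{-1}\sum\nabla(\zeta_a[\phi_a]_n)$ to the field and $n^{-1}\sum\nabla\cdot(\zeta_a[\Psi_a]_n)$ to the current. As $n\to\infty$ and then $\zeta_a\to1$, the trial energies in Eqs.~(\ref{Dir},\ref{Tho}) both tend to ${\bm p}\cdot\sigma{\bm p}$. So the upper limits of ${\bm p}\cdot\sigma^{(n)}{\bm p}$ and of $\sigma{\bm p}\cdot(\sigma^{(n)})^{-1}\sigma{\bm p}$ are at most ${\bm p}\cdot\sigma{\bm p}$. The sum of these two quantities is at least $2{\bm p}\cdot\sigma{\bm p}$, hence $\sigma^{(n)}\to\sigma$. The convergence is uniform on $B$, because $\ln Z^{(n)}$ and $\ln({\bm p}\cdot\sigma^{(n)}{\bm p})$ are Lipschitz in $\beta$ with constant $\max_a\|W_a\|_\infty$. The same reasoning, with fixed trial fields, shows that the pairs of the mollifications of a bounded $W$ converge uniformly to the pair of $W$.

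Now let $m\ge2$, and let $M_*(\beta)$ be any continuous symmetric matrix function with $0<M_*\le I$. Since $M_*^{-1}-I\ge0$, we can approximate $M_*^{-1}$ uniformly by a finite sum
\begin{equation}
I+\sum_k r_k(\beta)\,{\bm\nu}_k{\bm\nu}_k^T,
\label{sum}
\end{equation}
with continuous $r_k>0$ and unit vectors ${\bm\nu}_k$ of rational direction. Indeed, it suffices to interpolate piecewise linearly in $\beta$, diagonalize at the nodes, perturb the eigenvectors, and add a small constant to the coefficients. We will realize each term of the sum by thin membranes with resistance $r_k(\beta)$.

Fix $L>\beta_2/\beta_1$ and use the three levels $-N$, $0$ and $LN$, with $N\to\infty$. Set $\omega\doteq e^{-N\beta_2}$, so that all Boltzmann weights are at most $1/\omega$ on $B$. Suppose that there are pairs, attainable with these levels, that tend to $(1,\sigma)$ uniformly on $B$ as $N\to\infty$, with $\sigma$ continuous and positive definite. The potential $W=0$ provides such pairs for $\sigma=I$. We show in three steps that the same is then true of $(1,(\sigma^{-1}+r{\bm\nu}{\bm\nu}^T)^{-1})$, for any term $r{\bm\nu}{\bm\nu}^T$ of Eq.~(\ref{sum}).

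First, we make a gate that is open only near a chosen $\beta=b$. Laminate the levels $-N$ and $LN$, in the proportion $1:e^{-(L+1)Nb}$, with normal ${\bm\nu}$. Then ${\bm\nu}$ is an eigenvector of the resulting tensor. Its eigenvalue is the harmonic mean of the two Boltzmann weights, which equals
\begin{equation}
c_b\,\Gamma\bigl(N(\beta-b)\bigr),\qquad\Gamma(t)\doteq\frac{1}{e^{-t}+e^{Lt}},
\label{gate}
\end{equation}
where $c_b\doteq e^{Nb}+e^{-LNb}\ge1$.

Second, we place gates side by side in an almost impenetrable wall. The kernel $\Gamma$ is positive and integrable. Extend $1/r$ to a nonnegative continuous function of compact support, convolve it with $N\Gamma(Nt)/\int_{\mathbb{R}}\Gamma$, and replace the convolution by a fine Riemann sum. This produces finitely many $b_i$ and $a_i\ge0$, depending on $N$, with
\begin{equation}
\sum_ia_i\Gamma\bigl(N(\beta-b_i)\bigr)\to\frac1{r(\beta)},\qquad\sum_ia_i=O(N),
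\label{kernel}
\end{equation}
uniformly on $B$. Laminate the gates $b_i$, in fractions $\omega a_i/c_{b_i}$, with the level $LN$ filling the remainder, using a rational normal orthogonal to ${\bm\nu}$. This is the only place where $m\ge2$ is needed. Call the result $(Z_w,\sigma_w)$. The vector ${\bm\nu}$ is an eigenvector for every layer and is tangent to the layers. It is therefore an eigenvector of $\sigma_w$, and its eigenvalue is the arithmetic mean
\begin{equation}
\gamma=\omega\sum_ia_i\Gamma\bigl(N(\beta-b_i)\bigr)+O(e^{-LN\beta_1}).
\label{wall}
\end{equation}
Since $L\beta_1>\beta_2$, we have $\gamma/\omega\to1/r$. Moreover, $Z_w\le1+\sum_ia_i=O(N)$ and $\sigma_w\le Z_wI$.

Third, we laminate this membrane, in the fraction $\omega$ and with normal ${\bm\nu}$, into the medium already constructed. The new $Z$ tends to $1$, because $\omega Z_w\to0$. In Eq.~(\ref{lam}) write $t_a=t/\omega$ for the membrane and $t_a=-t/(1-\omega)$ for the medium. The membrane contributes $\omega\,{\bm p}\cdot\sigma_w{\bm p}+2t\gamma\,{\bm p}\cdot{\bm\nu}+t^2\gamma/\omega$. The whole quadratic form in $({\bm p},t)$ therefore converges, uniformly on $B$, to
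\begin{equation}
({\bm p}-t{\bm\nu})\cdot\sigma({\bm p}-t{\bm\nu})+t^2/r.
\end{equation}
Its minimum over $t$ is ${\bm p}\cdot(\sigma^{-1}+r{\bm\nu}{\bm\nu}^T)^{-1}{\bm p}$, which completes the induction.

After all terms of Eq.~(\ref{sum}) have been inserted, we fix a large $N$ and obtain a three-valued potential whose mobility is as close to $M_*$ as desired. We then mollify it, and finally rescale it by a large $n$ in Eqs.~(\ref{hom}--\ref{hom-eq}). This proves our second result.

{\it (ii) Let $m\ge2$ and $h=1$. Every continuous symmetric $M_*(\kappa)$ with $0<M_*\le I$, on a compact interval of positive $\kappa$, is a uniform limit of mobilities of three-valued periodic potentials. For any $\varepsilon,s_0>0$ there is one smooth periodic $W$, independent of $\kappa$, such that for ${\bm f}={\bm F}-\nabla W$}
\begin{eqnarray}
&&\bigl|C-\tfrac12({\bm j}-M_*{\bm F})\cdot M_*^{-1}({\bm j}-M_*{\bm F})\bigr|<\varepsilon,\nonumber\\
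&&|{\bm j}_0-M_*{\bm F}|<\varepsilon,\quad\bigl|C_{\rm eq}-\tfrac12{\bm F}\cdot M_*{\bm F}\bigr|<\varepsilon,
\label{univ}
\end{eqnarray}
{\it for all $\kappa$ in the interval and all $|{\bm j}|+|{\bm F}|\le s_0$.}

We add three comments. First, taking for $M_*$ an oscillating multiple of $I$ shows that the cost of a flux, the drift speed and the cost of detailed balance can each rise and fall with temperature as many times as one wishes. None of the monotonicity statements proved for the circle survives. The principal axes of the mobility can also be made to turn with temperature in a prescribed way.

Second, the restriction $M_*\le I$ cannot be relaxed. For ${\bm F}=0$ we have ${\bm u}={\bm J}/\rho+\nabla(\kappa\ln\rho+W)$. The two terms are orthogonal with weight $\rho$, since $\nabla\cdot{\bm J}=0$. The cost is thus at least $\int|{\bm J}|^2/(2\rho)\ge|{\bm j}|^2/2$.

Third, three levels is the minimum. If $W$ takes only the values $0$ and $W_1>0$, put $z=e^{-\beta W_1}$. By Eq.~(\ref{Dir}), ${\bm p}\cdot\sigma{\bm p}$ is concave in $z$, while $Z$ is affine and positive. The superlevel sets of their ratio are therefore intervals. Each nonempty one contains $z=1$, where the ratio takes its largest value $|{\bm p}|^2$. Hence the mobility of a two-level potential never decreases with $\kappa$, in any dimension.

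We now return to the circle, with $F=0$ and a non-uniform price $h$. Here $j_0=0$ and $A_p=p\,e^{\beta W}/\int e^{\beta W}$, so that
\begin{equation}
Q=\frac{\int e^{\beta W}/h}{\bigl(\int e^{-\beta W}\bigr)\bigl(\int e^{\beta W}\bigr)^2}.
\label{Q}
\end{equation}
Given any non-constant $h$, choose $W=1/h$. By the Cauchy--Schwarz inequality,
\begin{equation}
\partial_\beta\ln Q\big|_{\beta=0}=\frac{\int h^{-2}}{\int h^{-1}}-\int h^{-1}>0.
\end{equation}
Thus there are $\kappa_1<\kappa_2$ with $Q(\kappa_1)>Q(\kappa_2)$. Eq.~(\ref{hom}) with $n=1$ gives $C(j,\kappa_1)<C(j,\kappa_2)$ for all small $j\ne0$, in violation of Eq.~(\ref{law}).

If $h$ may be chosen as well, Eq.~(\ref{Q}) approximates any continuous $Q_*>0$ on $B$. Put $z=e^\beta$. Approximate $\sqrt{Q_*}$ by a polynomial in $z$, square it and add a small constant. This gives a polynomial $P(z)$, of some degree $d$, that is close to $Q_*$ and positive on the real line. By P\'olya's theorem \cite{28Pol}, if a polynomial is positive on $[0,\infty)$, then its product with any sufficiently high power of $1+z$ has all coefficients positive. So for large $N$
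\begin{equation}
P(z)\,z^{-N}\Bigl(\frac{1+z}{2}\Bigr)^{3N}=\sum_{i=-N}^{2N+d}\alpha_iz^i,\qquad\alpha_i>0.
\label{Polya}
\end{equation}
Divide the circle into arcs of lengths $\ell_i>0$, and set $W=i$ and $h=\ell_i/\alpha_i$ on arc $i$. The numerator in Eq.~(\ref{Q}) is then exactly the sum in Eq.~(\ref{Polya}). Let $\ell_i$ approach $2^{-N}\binom{N}{i}$ for $0\le i\le N$, and zero otherwise. The denominator approaches $z^{-N}((1+z)/2)^{3N}$, so $Q\to P$ uniformly on $B$. We fix such lengths, mollify $W$ and $1/h$, and take $n$ large in Eq.~(\ref{hom}). This proves our third result.

{\it (iii) On the circle, the law (\ref{law}) holds for all smooth non-constant forces if and only if $h$ is constant. For any continuous $Q_*(\kappa)>0$ on a compact interval of positive $\kappa$, and any $\varepsilon,s_0>0$, there are smooth $W$ and $h>0$ such that, for $f=-W'$, one has $|C-j^2/(2Q_*)|<\varepsilon$ for all $\kappa$ in the interval and all $|j|\le s_0$.}

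In summary, the benefit of noise seen in \cite{13CCBK} is one side of an exact law, which relies both on having a single dimension and on the proportionality of the two metrics. For $h=1$ the function $C/(2\kappa)$ is the large-deviation rate of the flux \cite{09CCMT,13CCBK}, so (i) and (ii) also describe how spontaneous current fluctuations depend on temperature. The constructions in (ii) and (iii) use large energies and fine spatial scales. We have not estimated how these must grow with the required accuracy.

\end{document}
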